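# For every *k* ≥ 2, *k*-means learning curves can take any shape and can rise at almost every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

One would hope that the expected test performance of a clustering method improves as the training set grows. Loog, Krijthe, and Bicego showed that this fails for 2-means: for every $N\ge14$, some three-point distribution makes the step from $N$ to $N+1$ samples harmful. They left open the cases of larger $k$ and of continuous distributions. We settle both and prove two stronger statements for every $k\ge2$. First, on any finite range of sample sizes starting at $\max(k,3)$, the learning curve can approximate any prescribed function, up to shift and scale, if the dimension is large enough. For $k\ge3$ this starting point is optimal. Second, there is a single smooth density on the real line, with finite variance, on which $k$-means gets strictly worse at all but $O(\sqrt{M\log M})$ of the first $M$ sample sizes.

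**Keywords** Learning curve · *k*-Means clustering · Monotonicity · Empirical risk minimization · Outliers

## 1 Introduction

$k$-Means is a standard method for clustering and quantization. Under a finite variance assumption, its risk converges to the best possible value (Pollard, 1982). Convergence says little, however, about the route that the expected risk takes as a function of the sample size. That function is the learning curve.

Learning curves need not decrease. Double descent is the best-known example (Vallet et al., 1989; Belkin et al., 2019), and Loog and Viering (2022) survey many others. Loog et al. (2019) showed that even empirical risk minimizers, tested with the loss on which they were trained, can deteriorate at arbitrarily large sample sizes.

Loog et al. (2023) brought this question to clustering. They proved that 1-means is monotonic and that, for each $N\ge14$, there is a distribution on which 2-means does worse with $N+1$ samples than with $N$. Their distribution has three atoms and depends on $N$, and the result concerns one step of the curve. They conjectured that nonmonotonicity also occurs for $k>2$ and for continuous distributions. We know of no later progress on these conjectures.

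### 1.1 Contributions and outline

We prove both conjectures, and we replace the single bad step by control over the whole curve. On a finite range of sample sizes, every shape occurs. On the infinite range, one fixed distribution can make the curve rise at a set of sample sizes of density one. In high dimension, our results determine at which $N$ the method is monotonic, for all pairs $(k,N)$ except $(2,2)$.

Section 2 fixes the setting and discusses related work. Section 3 states the results and gives the short proofs. The two main theorems are proved in Sects. 4 and 5, and Sect. 6 discusses what remains open.

## 2 Preliminaries and additional related work

### 2.1 Empirical risk minimization and *k*-means

We use the setting of Loog et al. (2023). For a nonempty finite set $m\subset\mathbb R^d$ of centers, a distribution $D$, and a sample $S$, put

$$\ell(x,m)=\min_{c\in m}\|x-c\|^2,\qquad R_D(m)=\mathop{\mathbb E}_{X\sim D}\ell(X,m),\qquad W(S,m)=\sum_{x\in S}\ell(x,m).$$

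Sums over samples respect multiplicities.

**Definition 1** ($k$-means clustering) If $S$ has at most $k$ distinct points, $A_k(S)$ is the set of these points. Otherwise, $A_k(S)$ minimizes $W(S,m)$ over all $m$ with $|m|\le k$.

All our results hold for every measurable way of breaking ties between minimizers.

Assigning each sample point to a nearest center of $A_k(S)$, with equal points treated alike, divides $S$ into *cells*. The *cost* of a partition is the sum of the squared distances of the points to the means of their cells. We use three standard facts.

* All cells of $A_k(S)$ are nonempty, each center is the mean of its cell, and the partition has least cost among partitions into at most $k$ cells. There are exactly $k$ cells if $S$ has at least $k$ distinct points.
* A cell of $j$ points costs $j^{-1}\sum\|x-y\|^2$, summed over its unordered pairs.
* Merging two cells with sizes $a,b$ and means $\bar x,\bar y$ raises the cost by

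$$\frac{ab}{a+b}\|\bar x-\bar y\|^2. \tag{1}$$

In particular, on a sample with exactly $k+1$ distinct locations, $A_k$ merges a pair of locations for which (1) is smallest. Also, since centers are means, examples in $\mathbb R^d$ carry over to every higher dimension.

### 2.2 Monotonicity

We consider distributions with finite variance, as otherwise every risk is infinite. The learning curve is

$$E_D(N)=\mathop{\mathbb E}_{S\sim D^N}R_D(A_k(S)).$$

The following notions go back to Viering et al. (2019) and Loog et al. (2019), and are related to the smart rules of Devroye et al. (1996).

**Definition 2** (local and weak monotonicity) $A_k$ is *locally $\mathbb R^d$-monotonic at $N$* if $E_D(N+1)\le E_D(N)$ for all $D$ on $\mathbb R^d$. It is *weakly $\mathbb R^d$-monotonic* if this holds for all sufficiently large $N$.

### 2.3 Designed curves and outliers

The idea of prescribing a generalization curve is due to Chen et al. (2021), who control the ascents and descents of linear regression as features are added. We vary the sample size instead, and use a different construction. Chen et al. (2023) analyze a fixed problem on which least absolute deviation regression zigzags forever. Atoms of small probability already drive the counterexamples of Loog et al. (2019, 2023).

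It is classical that an outlier can claim a $k$-means center for itself (García-Escudero & Gordaliza, 1999). Blanchard et al. (2025) show that this can destroy consistency when the variance is infinite. We use the same effect where $k$-means is consistent, and show that it can determine the sign of almost every increment of the learning curve.

On the positive side, Bousquet et al. (2022) convert classifiers into monotonic ones, and Sellke and Yin (2025) prove monotonicity for several well-specified maximum likelihood estimators. Neither result applies to $A_k$.

## 3 Main theoretical results

Two simple constraints hold for every learning curve of $k$-means.

**Proposition 1** *For every $D$, the inequality $E_D(N+1)\le E_D(N)$ holds for all $N<k$, and it holds for infinitely many $N$.*

Our first theorem shows that, from $\max(k,3)$ onward, there is no constraint on the shape of a finite part of the curve.

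**Theorem 1** *Let $k\ge2$, $N_k=\max(k,3)$, and $M\ge N_k$. For every $f:\{N_k,\dots,M\}\to\mathbb R$ and $\varepsilon>0$, there are a dimension $d$, a distribution $D$ on $\mathbb R^d$, and numbers $\alpha\in\mathbb R$, $\beta>0$ such that*

$$\left|\frac{E_D(N)-\alpha}{\beta}-f(N)\right|<\varepsilon\qquad\text{for all }N_k\le N\le M.$$

*One can choose $D$ to be finitely supported, or to have a compactly supported $C^\infty$ density, or to be a finite mixture of Gaussians with a common spherical covariance.*

Thus every strict ordering of $E_D(N_k),\dots,E_D(M)$ occurs, including the increasing one. The second theorem concerns the whole curve and needs only one dimension.

**Theorem 2** *Let $k\ge2$. There are $\gamma>0$ and a distribution $D$ on $\mathbb R$, with a $C^\infty$ density and finite moments of all orders below four, such that*

$$E_D(N+1)\ge E_D(N)+\gamma N^{-2}$$

*for all $N$ outside an exceptional set that has $O(\sqrt{M\log M})$ elements in $\{1,\dots,M\}$. Moreover, there are two such distributions whose exceptional sets have finite intersection.*

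By Proposition 1, an exceptional set can never be finite. The simplest form of the construction behind Theorem 2 also lowers the explicit threshold 14 of Loog et al. (2023).

**Proposition 2** *For $k=2$ and every $N\ge8$, there is a three-point distribution $D$ on $\mathbb R$ with $E_D(N+1)>E_D(N)$.*

**Corollary 1** *Let $k\ge2$. Then $A_k$ is not weakly $\mathbb R^d$-monotonic for any $d$. Furthermore, there is a $d_k$ such that, for $d\ge d_k$ and $(k,N)\ne(2,2)$, $A_k$ is locally $\mathbb R^d$-monotonic at $N$ if and only if $N<k$.*

*Proof* The two distributions of Theorem 2 cover all $N$ from some $M\ge N_k$ onward, in every dimension. Theorem 1, with $f(N)=N$ and $\varepsilon=1/2$, covers $N_k\le N<M$ in some dimension $d_k$. Proposition 1 covers $N<k$. □

### 3.1 Proof of Proposition 1

For $N<k$, the output on $N+1$ points contains the output on the first $N$ of them, so its risk is no larger.

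For the second claim we use the argument of Pollard (1982). Let $R^*=\inf_{|m|\le k}R_D(m)$, and let $\rho_N$ be the quadratic Wasserstein distance between $D$ and the empirical distribution. The square roots of the true and empirical risks of any $m$ differ by at most $\rho_N$. Hence

$$\sqrt{R^*}\le\sqrt{R_D(A_k(S))}\le\sqrt{R^*}+2\rho_N.$$

Almost surely $\rho_N\to0$, and $\rho_N^2\le2\mathbb E\|X\|^2+\frac2N\sum_{x\in S}\|x\|^2$ is uniformly integrable. So $E_D(N)$ converges to its lower bound $R^*$ and cannot be eventually strictly increasing. □

### 3.2 Proof of Proposition 2

Let $p=1/(4N)$, $q=1-p$, and $z=1+\sqrt{N+3}$. Put mass $q/2$ at each of $\pm1$ and mass $p$ at $z$.

Consider a sample of size $n\le N+1$ that contains $z$, together with $i\ge1$ copies of $-1$ and $j\ge1$ copies of $1$. Merging $-1$ with $1$ costs $4ij/(i+j)$, and merging $1$ with $z$ costs at least $(N+3)j/(j+1)$. The first is cheaper, because

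$$\frac{4i(j+1)}{i+j}\le\frac{(i+j+1)^2}{i+j}<N+3.$$

Merging $-1$ with $z$ is excluded in the same way.

Consequently, if a sample contains $z$ and $r\ge1$ points from $\{-1,1\}$, the output consists of $z$ and the mean of those $r$ points. Its expected risk is $q(1+1/r)$. For $r=0$ the risk is $q(1+z^2)$. If $z$ is absent, the expected risk is $p(N+3)+2^{2-n}(q+pz)$, where the last term comes from the two constant samples.

Put $\omega_0=z^2-1$ and $\omega_r=1/(r(r+1))$ for $r\ge1$. Conditioning on the number $l$ of copies of $z$ among the first $N$ points gives

$$\frac{E_D(N+1)-E_D(N)}{pq^N}=\Big[q\Big(1+\frac1N\Big)-p(N+3)\Big]-2^{2-N}(q+pz)\Big(1+\frac q{2p}\Big)-\frac{q^2}p\sum_{l=1}^N\binom Nl\Big(\frac pq\Big)^l\omega_{N-l}.$$

For $N\ge8$, the bracket equals $\frac34-\frac1{4N^2}>0.74$. The first subtracted term is

$$2^{2-N}\Big(1+\frac{\sqrt{N+3}}{4N}\Big)\Big(2N+\frac12\Big)<0.29.$$

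In the last term, $l=N$ contributes at most $16N^2(4N-1)^{-N}<0.01$. For $l<N$ we use $\omega_r\le3/((r+1)(r+2))$, which gives $\binom Nl\omega_{N-l}\le3\binom{N+2}l/((N+1)(N+2))$. These indices therefore contribute at most

$$\frac{12N\,(q^{-N}-q^2)}{(N+1)(N+2)}\le\frac{96}{90}\Big(\frac43-\frac{15}{16}\Big)<0.43.$$

The increment is thus positive. □

## 4 Proof of Theorem 1

The proof has two stages. We first prescribe a simpler quantity than the risk, namely the expected height of the lowest center in a fixed direction. We then add remote atoms of very small total mass, which we call probes. They have little effect on training, but as test points they make the risk an almost affine function of that height.

### 4.1 A parameterized problem and its height curve

For a unit vector $v$ and a finitely supported distribution $Q$, write

$$h(m)=\min_{c\in m}\langle c,v\rangle,\qquad H_Q(N)=\mathop{\mathbb E}_{S\sim Q^N}h(A_k(S)).$$

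**Definition 3** (star problem) Let $T=M-k+1$ and $\delta=(T+\frac12)^{-1/2}$. Given *levels* $\nu_1,\dots,\nu_n\in\{1,\dots,T\}$, put $\tau_i=(\nu_i+\frac12)^{-1}$. Take unit vectors $v,y_1,\dots,y_n$ with

$$\langle y_i,v\rangle=\delta,\qquad\langle y_i,y_j\rangle=\min(\tau_i,\tau_j)\quad(i\ne j).$$

For $p\in(0,1)$, the distribution $Q$ has mass $1-p$ at the origin and mass $p/n$ at each $y_i$.

Such vectors exist. In $L^2[0,1]\oplus\mathbb R^n$, take $y_i=(\mathbf 1_{[0,\tau_i]},\sqrt{1-\tau_i}\,e_i)$ and $v=(\delta^{-1}\mathbf 1_{[0,\delta^2]},0)$, and identify their span with a Euclidean space.

### 4.2 Four preparatory lemmas

Lemma 1 identifies the output on the samples that dominate $H_Q$, and Lemma 2 uses it to prescribe $H_Q$. Lemma 3 converts height into risk. Lemma 4 allows us to smooth the atoms.

**Lemma 1** *Let $k\le N\le M$ and $s=N-k+1$. Suppose $S$ consists of $k$ distinct points $y_i$ and $s-1$ copies of the origin. If at most one of the $k$ points has level below $s$, then $h(A_k(S))=\delta/s$. Otherwise $h(A_k(S))=0$.*

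*Proof* If $s=1$, no level is below $s$ and the centers are the $k$ points, all of height $\delta$.

If $s\ge2$, there are $k+1$ locations, so one pair is merged. Merging $y_i$ with the origin costs $1-1/s$ and produces the lowest center $y_i/s$, of height $\delta/s$. Merging $y_i$ with $y_j$ costs $1-\min(\tau_i,\tau_j)$ and leaves the origin as the lowest center. The latter merge is strictly cheaper if $\nu_i,\nu_j<s$, and strictly more expensive otherwise. □

**Lemma 2** *For every $f:\{k,\dots,M\}\to\mathbb R$ and $\varepsilon>0$, there are a star problem $Q$ and numbers $a\in\mathbb R$, $b>0$ such that, however ties are broken,*

$$|H_Q(N)-a-bf(N)|\le\varepsilon b\qquad\text{for }k\le N\le M.$$

*Proof* We always have $0\le h(A_k(S))\le\delta$. A sample with fewer than $k$ nonzero points contains the origin and has at most $k$ locations, so $h(A_k(S))=0$. More than $k$ nonzero points occur with probability $O(p^{k+1})$. Given exactly $k$ nonzero points, their indices are independent and uniform, and they are distinct except with probability at most $k^2/n$.

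Let $u_s$ be the fraction of indices with $\nu_i\ge s$, and let $\psi(u)=u^k+ku^{k-1}(1-u)$. Lemma 1 and the identity $\binom Nk/(N-k+1)=\binom N{k-1}/k$ give

$$H_Q(N)=\frac{\delta p^k}{k}\left[\binom N{k-1}\psi(u_{N-k+1})+O\Big(p+\frac1n\Big)\right], \tag{2}$$

with an implied constant depending only on $k$ and $M$.

As $k\ge2$, the coefficient $\binom N{k-1}$ is strictly increasing in $N$. For a large enough constant $F$, the function

$$g(N)=\frac{F+f(N)}{\binom N{k-1}}$$

is therefore positive and strictly decreasing on $\{k,\dots,M\}$. Since $\psi'(u)=k(k-1)u^{k-2}(1-u)$, the map $\psi$ is an increasing Lipschitz bijection of $[0,1]$. Define

$$u_s^*=\psi^{-1}\big(g(k+s-1)/g(k)\big),$$

so that $1=u_1^*>\dots>u_T^*>0$. Choose the levels $\nu_i=\max\{s:i\le nu_s^*\}$. Then $|u_s-u_s^*|\le1/n$, and (2) becomes

$$H_Q(N)=b\,\big[F+f(N)+O(p+1/n)\big],\qquad b=\frac{\delta p^k}{k\,g(k)}.$$

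The implied constant does not depend on $p$ or $n$. Take $p$ small, $n$ large, and $a=bF$. □

**Lemma 3** *Let $Q$ be finitely supported in the unit ball $B$ of $\mathbb R^r$, let $v\in\mathbb R^r$ be a unit vector, and let $t>0$. There is a finitely supported $D$, in a space containing $\mathbb R^r$, such that*

$$\Big|E_D(N)-\mathop{\mathbb E}_{X\sim D}\|X\|^2-2tH_Q(N)\Big|\le5\qquad\text{for }3\le N\le M.$$

*This holds for every tie-breaking rule, the same rule being used for $E_D$ and $H_Q$.*

*Proof* Fix an integer $n'\ge2Mt^2$. For large $L$, define the probes

$$z_j=(-Lv,(L-2)e_j)\in\mathbb R^r\times\mathbb R^{n'},\qquad j=1,\dots,n'.$$

Let $D$ draw a uniformly chosen probe with probability $\pi=t/L$, and a point from $Q$ otherwise. Put $\Lambda=(L-2)^2$ and assume $\Lambda>3M$. For $i\ne j$ and $x\in B$,

$$\|z_i-z_j\|^2=2\Lambda<(L-1)^2+(L-2)^2\le\|z_j-x\|^2. \tag{3}$$

Let $J$ be the number of probes in the training sample, counted with multiplicity. We claim that, for $J\in\{1,2\}$, no optimal cell mixes probes with points of $B$. By (3), a cell with $i\ge1$ probes and $j\ge1$ points of $B$ costs more than $2\Lambda ij/(i+j)$. Thus a mixed cell costs more than $\Lambda$, and more than $4\Lambda/3$ if it has at least three points. There are three cases.

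* If $J<k$, isolating each probe and pooling the other points costs at most $M<\Lambda$.
* If $J=k=2$ and $N=3$, pooling the two probes costs at most $\Lambda$.
* If $J=k=2$ and $N\ge4$, separating the probes from the other points costs at most $\Lambda+M<4\Lambda/3$. A partition with a mixed cell has either two mixed cells or a mixed cell of at least three points, so it costs more.

This proves the claim. Hence, for $J\le2$, each center lies in $B$ or is a mean of sampled probes, and at least one center lies in $B$.

Put $\ell^\circ(x,m)=\ell(x,m)-\|x\|^2$. We split its expectation according to $J$ and let $L\to\infty$. We always have $|\ell^\circ|\le8L^2$. For $J\le2$ and a test point in $B$, we have $|\ell^\circ|\le4$.

If $J=0$, the sample has law $Q^N$ and all centers lie in $B$. A test point in $B$ then has $|\ell^\circ|\le3$, while

$$\ell^\circ(z_j,m)=\min_{c\in m}\big(\|c\|^2+2L\langle c,v\rangle\big)\in[2Lh(m),\,2Lh(m)+1].$$

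The conditional expectation of $\ell^\circ$ is therefore within 3 of $2tH_Q(N)$. Moreover, $\mathbb P(J=0)\to1$ and $|H_Q|\le1$.

The event $J=1$ has probability at most $M\pi$. By (3) and the presence of a center in $B$, an unsampled probe has $|\ell^\circ|=O(L)$. The sampled probe has mass $\pi/n'$ and $|\ell^\circ|\le2L^2$. In absolute value, this event contributes at most

$$M\pi\big(4+\pi\,O(L)+2L^2\pi/n'\big)=2Mt^2/n'+o(1)\le1+o(1).$$

Finally, $J=2$ contributes $O(\pi^2(1+\pi L^2))$ and $J\ge3$ contributes $O(\pi^3L^2)$. Both are $O(1/L)$. The total error is at most $4+o(1)$, uniformly over tie-breaking rules. □

**Lemma 4** *Let $X\sim D$ be finitely supported, let $Z$ be independent of $X$ with finite variance, and let $D_\rho$ be the law of $X+\rho Z$. Let $E^-(N)$ and $E^+(N)$ be the least and greatest values of $E_D(N)$ over tie-breaking rules. For fixed $N$, uniformly over such rules,*

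$$E^-(N)-o(1)\le E_{D_\rho}(N)\le E^+(N)+o(1)\qquad(\rho\to0).$$

*Proof* Fix a sample $S$ and noise vectors $\zeta=(\zeta_1,\dots,\zeta_N)$. Let $m_\rho$ be any possible output on $S+\rho\zeta$. Every sequence $\rho\to0$ has a subsequence along which the partition of the indices into cells is constant. The costs of all partitions converge, so this partition is optimal for $S$, and the centers converge to its cell means on $S$.

The set $m$ of these means is a possible output on $S$. Indeed, it minimizes $W(S,\cdot)$, and if $S$ has at most $k$ locations, the cost is zero and $m$ is exactly the set of locations. By Minkowski's inequality, $R_{D_\rho}(m_\rho)\to R_D(m)$ along the subsequence.

Thus the upper limit of the greatest possible risk on $S+\rho\zeta$ is at most the greatest possible risk on $S$. The corresponding lower bound holds for the least possible risk. For $\rho\le1$, all these risks are bounded by a constant times $1+\max_i\|\zeta_i\|^2$, which is integrable. Fatou's lemma, applied in both directions, finishes the proof. □

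### 4.3 Finalizing the proof

*Proof of Theorem 1* If $k=2$, extend $f$ to $N=2$ arbitrarily. Apply Lemma 2 with $\varepsilon/4$ to obtain $Q$, $a$, and $b$. Choose $t$ so large that $\beta=2tb$ satisfies $\varepsilon\beta/4\ge5$, and take $D$ from Lemma 3. With $\alpha=\mathbb E_{X\sim D}\|X\|^2+2ta$, we get

$$|E_D(N)-\alpha-\beta f(N)|\le\varepsilon\beta/2\qquad(N_k\le N\le M)$$

for every tie-breaking rule. This is the finitely supported case. By Lemma 4, the error for $D_\rho$ is less than $\varepsilon\beta$ when $\rho$ is small. Taking $Z$ with a compactly supported $C^\infty$ density, or $Z$ standard Gaussian, gives the other two cases. □

## 5 Proof of Theorem 2

We take $k$ tight clusters and add rare outliers at geometrically spaced positions. An outlier whose square exceeds a certain multiple of $N$ receives a center of its own, which forces two clusters to share one. The probability $p$ of such an outlier is of order $N^{-2}$, and it stays constant over long stretches of $N$. On such a stretch, each extra training point raises the chance of this accident by about $p$. If the clusters are tight enough, this outweighs the gain from estimating their means more accurately.

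### 5.1 A parameterized problem with outliers

Put $a_i=2^i$ for $1\le i\le k$. Let $I_i=[a_i-\frac18,a_i+\frac18]$ for $i<k$, and $I_k=[a_k-\frac18,\infty)$. A point $x\in I_i$ has *label* $i$, and we write $a(x)=a_i$.

**Definition 4** (outlier problem) Let $\lambda\in\{1,\sqrt2\}$, $w\in(0,1)$, and let $j_0>k$ be an integer. The variable $Y$ equals

* $b_j=\lambda2^j$ with probability $w16^{-j}$, for each $j\ge j_0$;
* $a_i$ with probability $1/k$, for each $i<k$;
* $a_k$ with the remaining probability.

Let $\xi$ be independent of $Y$, with a symmetric $C^\infty$ density supported in $[-1,1]$. The distribution $D$ is the law of $X=Y+2^{-j_0}\xi$.

Then $D$ has a $C^\infty$ density and finite moments of all orders below four. Each label has probability $1/k$, and $X\ge1$.

Throughout this section, $C$ denotes positive constants that depend *only on $k$*. The symbols $O$ and $o$ and the phrase "large $N$" may depend on $D$. Summing geometric series gives $\sigma^2:=\mathbb E(X-a(X))^2\le4^{1-j_0}$, as well as $\mathbb EX^2\le C$ and

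$$\mathbb P(X>t)\le Cwt^{-4},\qquad\mathbb E[X^2;X>t]\le Cwt^{-2}\qquad(t\ge a_k+1). \tag{4}$$

We take $j_0$ so large that $\sigma^2\le\min(\eta/4,1/(64k))$, where $\eta=\eta(k)$ comes from Lemma 5 below. The means $\mu_i=\mathbb E[X\mid X\in I_i]$ then satisfy $|\mu_i-a_i|\le\sqrt k\,\sigma\le\frac18$, and so

$$\kappa:=\frac{(\mu_2-\mu_1)^2}{2k}\in\Big[\frac{49}{32k},\frac{81}{32k}\Big]. \tag{5}$$

Fix a large $N$. Call a point a *giant* if it comes from a component $b_j$ with $b_j^2>\kappa N$. We use this same definition for both sample sizes $n\in\{N,N+1\}$. The first such component has $b_j^2\le4\kappa N$, so the probability $p$ of drawing a giant satisfies

$$\frac{w}{CN^2}\le p\le\frac{Cw}{N^2}. \tag{6}$$

For a sample $S$, we write $z$ for its largest point and $S'$ for the other $n-1$ points. A point halfway between two centers is assigned to the one on the right.

### 5.2 Five preparatory lemmas

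Lemma 5 reduces the minimization to two candidate partitions. Lemma 6 controls the atypical samples, and Lemma 7 decides between the candidates on the typical ones. Lemmas 8 and 9 turn this into an estimate of the expected risk.

**Lemma 5** *There is an $\eta>0$, depending only on $k$, with the following property. Let $S$ consist of $n\ge1/\eta$ points of $\bigcup_iI_i$. Suppose the label frequencies in $S'$ are within $\eta$ of $1/k$, and $\sum_{x\in S'}(x-a(x))^2\le\eta n$. Then the cells of $A_k(S)$ are either*

1. *the $k$ label classes of $S$, or*
2. *the singleton $\{z\}$ and the label classes of $S'$, with labels 1 and 2 pooled.*

*Proof* Suppose there is a sequence of counterexamples with $\eta\to0$. Write their outputs as $m=\{c_1<\dots<c_k\}$. Passing to a subsequence, each $c_i$ converges in $[1,\infty]$. Let $m_\infty$ be the set of finite limits.

Let $U$ be uniform on $m^*=\{a_1,\dots,a_k\}$. By (1), the unique minimizer of $R_U$ among sets of at most $k-1$ centers is $m^-=\{3,a_3,\dots,a_k\}$, and $R_U(m^-)=2/k$. Replacing each $x\in S'$ by $a(x)$ and using Minkowski's inequality gives

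$$\sqrt{(n-1)(1-k\eta)R_U(m)}\le\sqrt{W(S',m)}+\sqrt{\eta n}. \tag{7}$$

Similarly, comparison with $m^-\cup\{z\}$ gives $W(S,m)\le(2/k+o(1))n$. Hence $m_\infty$ is nonempty and $R_U(m_\infty)\le2/k$.

*Case 1: $c_k$ stays bounded.* Then $z=O(\sqrt n)$, so $|\ell(z,m)-\ell(z,m^*)|=O(z)=o(n)$. Optimality of $m$ gives $W(S',m)\le W(S',m^*)+o(n)=o(n)$. By (7), $c_i\to a_i$ for all $i$. The midpoints between consecutive centers eventually lie in the gaps between the $I_i$, so the cells form the first partition.

*Case 2: $c_k\to\infty$.* Then $m_\infty=m^-$, and (7) gives

$$W(S,m)\ge(2/k-o(1))n. \tag{8}$$

The cell $V$ of $c_k$ contains $z$. For $x\in V$, write $y_x=x-c_{k-1}$. Eventually all points of $V$ exceed $2a_k$, so $0<y_x\le2(x-a_k)$ and $\sum_{x\in V\cap S'}y_x^2\le4\eta n$.

Deleting the center $c_k$ raises $W(S,\cdot)$ by $|V|(c_k-c_{k-1})^2=(\sum_{x\in V}y_x)^2/|V|$. Inserting $z$ afterwards lowers it by at least $y_z^2$. If $|V|\ge2$ along a subsequence, optimality and the Cauchy–Schwarz inequality give

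$$y_z\le\frac{\sum_{x\in V}y_x}{\sqrt{|V|}}\le\frac{y_z}{\sqrt2}+2\sqrt{\eta n}.$$

Then $z^2=o(n)$ and $W(S,m^*)=o(n)$, which contradicts (8) and the optimality of $m$. So eventually $V=\{z\}$. The midpoints between consecutive points of $m^-$ lie in the gaps between $I_2,\dots,I_k$, so the cells form the second partition.

In both cases the sequence eventually contains no counterexamples, a contradiction. □

Put $r_N=\sqrt{N\log N}$, $u=N^{9/20}$, and $\theta=\min(\eta/4,1/(2k))$. Given a constant $K_0$, call a sample of size $n\in\{N,N+1\}$ *regular* if the following hold.

* **(R1)** Each label count is within $2r_N$ of $n/k$.
* **(R2)** For each $i$, the sum of the points $x\le u$ with label $i$ is within $K_0r_N$ of $n\mu_i/k$. Also, $\sum_{x\in S,\,x\le u}(x-a(x))^2\le\eta n/2$.
* **(R3)** At most two points exceed $u$, and at most one exceeds $\sqrt{\theta N}$.

**Lemma 6** *Let $V_n=\frac1n\sum_{x\in S}x^2$. Condition (R1) fails with probability $O(N^{-4})$. For a suitable $K_0$,*

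$$\mathbb E[V_n;\,S\text{ is not regular}]\le Cw^2N^{-2}+o(N^{-2}).$$

*Proof* By symmetry, the expectation equals $\mathbb E[x_1^2;\,S\text{ is not regular}]$. Condition on $x_1$. It changes the counts and sums in (R1) and (R2) by at most $1$, $u$, and $u^2$, respectively, which is negligible compared with the allowed deviations.

By Hoeffding's inequality, (R1) fails with probability $O(N^{-4})$. In the first part of (R2), the summands are bounded by $u$ and have bounded variance, and truncation changes the mean of the sum by $O(Nu^{-3})=o(1)$. As $ur_N=o(N)$, Bernstein's inequality gives failure probability $O(N^{-4})$ for large enough $K_0$. In the second part, the summands lie in $[0,u^2]$ and have mean at most $\eta/4$, so Bernstein's inequality gives $\exp(-\Omega(N^{1/10}))$.

For (R3) we use a union bound. By (4), $n\mathbb P(X>u)=O(N^{-4/5})$ and $n\mathbb P(X>\sqrt{\theta N})\le Cw/N$. Altogether,

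$$\mathbb P(S\text{ is not regular}\mid x_1)\le O(N^{-12/5})+\frac{Cw^2}{N^2}+O(N^{-8/5})\mathbf 1_{x_1>u}+\frac{Cw}N\mathbf 1_{x_1>\sqrt{\theta N}}.$$

Multiply by $x_1^2$ and integrate. By (4), the last two terms contribute $O(N^{-5/2})$ and at most $Cw^2N^{-2}$. □

Given a constant $K$, call $N$ *clear* if $|b_j^2-\kappa N|>Kr_N$ for all $j\ge j_0$.

**Lemma 7** *There is a $K$ such that the following holds for all large clear $N$ and all regular samples $S$. If $S$ has no giant, $A_k$ chooses the first partition of Lemma 5. Otherwise $z$ is the only giant and $A_k$ chooses the second. The label means of $S'$, and in the first case those of $S$, are $\mu_i+o(1)$, uniformly in $S$.*

*Proof* By (5), giants exceed $\sqrt{\theta N}$, so (R3) allows at most one. Furthermore, $S'$ has at most one point above $u$, and that point is at most $\sqrt{\theta N}$. Hence $\sum_{x\in S'}(x-a(x))^2\le\eta n/2+\theta N\le\eta n$. By (R1) and (R2), the label counts and means of $S'$ satisfy

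$$n_i=N/k+O(r_N),\qquad\bar x_i=\mu_i+O(r_N/N).$$

In particular, Lemma 5 applies. If $z$ is not a giant, it is $O(\sqrt N)$, and adding it changes the last mean by $o(1)$.

By (1), the costs of the first and second partitions exceed the cost of the label partition of $S'$ by

$$\Gamma_1=\frac{n_k}{n_k+1}(z-\bar x_k)^2\qquad\text{and}\qquad\Gamma_2=\frac{n_1n_2}{n_1+n_2}(\bar x_2-\bar x_1)^2=\kappa N+O(r_N).$$

The last implied constant does not depend on $K$. Let $N$ be large and clear. If $z$ is not a giant, then $\Gamma_1\le\kappa N-Kr_N+O(\sqrt N)$. If it is a giant, then $z-\bar x_k\ge\sqrt{\kappa N+Kr_N}-O(1)$, so $\Gamma_1\ge\kappa N+Kr_N-O(\sqrt N)$. For large enough $K$, this gives $\Gamma_1<\Gamma_2$ in the first case and $\Gamma_1>\Gamma_2$ in the second. □

We now describe the risks of the two outcomes. Let $D'$ be $D$ conditioned on not drawing a giant, and let

$$\mathcal P_0=\{I_1,\dots,I_k\},\qquad\mathcal P_1=\{I_1\cup I_2,I_3,\dots,I_k\}.$$

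For a class $P$ in either family, let $\mu_P$ be its conditional mean under $D$, and let $\mu'_P$ and $v'_P$ be its conditional mean and variance under $D'$. For a sample $S$ without giants, let $\bar x_P$ be the mean of its points in $P$, or $\mu'_P$ if there are none. For $e\in\{0,1\}$, define

$$G_e(S)=\sum_{P\in\mathcal P_e}\mathop{\mathbb E}_{X\sim D}[(X-\bar x_P)^2;X\in P]=R_e+\sum_{P\in\mathcal P_e}D(P)(\bar x_P-\mu_P)^2,$$

where $R_e=\sum_{P\in\mathcal P_e}\mathbb E[(X-\mu_P)^2;X\in P]$. The population version of (1) gives $R_1-R_0=\kappa$. Let $g_e(n)$ be the expectation of $G_e(S)$ for $S\sim(D')^n$.

**Lemma 8** *For $n\in\{N-1,N,N+1\}$, we have $g_e(n)=R_e+o(1)$. For large $N$,*

$$|g_0(N+1)-g_0(N)|\le C\sigma^2N^{-2},\qquad|g_1(N)-g_1(N-1)|\le CN^{-2}.$$

*Proof* Let $B_P$ be the number of sample points in $P$. Conditioning on it gives

$$g_e(n)=R_e+\sum_{P\in\mathcal P_e}D(P)\Big((\mu'_P-\mu_P)^2+v'_P\,\mathbb E[B_P^{-1};B_P>0]\Big).$$

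Here $\mu'_P-\mu_P$ is $o(1)$ and does not depend on $n$. Also, $v'_P\le C\sigma^2$ for $e=0$ and $v'_P\le C$ for $e=1$.

The count $B=B_P$ is binomial with success probability $\pi\ge1/(2k)$. The variable that equals $1/B$ for $B>0$ and zero otherwise differs from $1/(B+1)$ by at most $3/((B+1)(B+2))$. Moreover,

$$\mathbb E\frac1{B+1}=\frac{1-(1-\pi)^{n+1}}{(n+1)\pi},\qquad\mathbb E\frac1{(B+1)(B+2)}\le\frac1{(n\pi)^2}.$$

Hence $\mathbb E[B^{-1};B>0]$ is within $Cn^{-2}$ of $1/(n\pi)$, and all claims follow. □

**Lemma 9** *Put $\Phi(n)=(1-p)^ng_0(n)+np(1-p)^{n-1}g_1(n-1)$. For large clear $N$ and $n\in\{N,N+1\}$,*

$$|E_D(n)-\Phi(n)|\le Cw^2N^{-2}+o(N^{-2}).$$

*Proof* Let $G(S)$ equal $G_0(S)$ if $S$ has no giant, $G_1(S')$ if it has exactly one, and zero otherwise. Then $\mathbb EG(S)=\Phi(n)$. We compare $G(S)$ with $R_D(A_k(S))$.

Suppose $S$ is regular and has no giant. By Lemma 7, the centers are the label means and lie within $\frac14$ of the $a_i$. Their midpoints lie in the gaps between the $I_i$, so every test point is nearest to the center with its own label. Thus $R_D(A_k(S))=G(S)$.

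Suppose $S$ is regular and has a giant. The $k-1$ centers other than $z$ lie within $\frac14$ of $3,a_3,\dots,a_k$. For the same reason as before, their risk is $G_1(S')$. Adding the center $z$ affects only test points $X>z/2$, and lowers their loss by at most $X^2$. By (4),

$$0\le G(S)-R_D(A_k(S))\le\mathbb E[X^2;X>z/2]\le Cw/N.$$

This case has probability at most $np\le Cw/N$, so it contributes at most $Cw^2N^{-2}$.

It remains to treat samples that are not regular. By Jensen's inequality, some center has square at most $V_n$. As $V_n\ge1$, this gives $R_D(A_k(S))\le CV_n$. If (R1) holds, each class used in $G(S)$ has at least $n/(2k)$ points, so $\bar x_P^2\le2kV_n$ and $G(S)\le CV_n$. If (R1) fails, we still have $G(S)=O(N)$, because points other than giants are $O(\sqrt N)$. Lemma 6 now bounds the contribution of these samples by $Cw^2N^{-2}+o(N^{-2})$. □

### 5.3 Finalizing the proof

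*Proof of Theorem 2* Rearranging the definition of $\Phi$ gives

$$\begin{aligned}\Phi(N+1)-\Phi(N)={}&(1-p)^N\big[g_0(N+1)-g_0(N)-p\,g_0(N+1)\big]\\&+p(1-p)^{N-1}\big[N\big(g_1(N)-g_1(N-1)\big)+\big(1-(N+1)p\big)g_1(N)\big].\end{aligned}$$

As $Np\to0$ and $R_1-R_0=\kappa$, Lemma 8 shows that this is at least $p(\kappa-o(1))-C\sigma^2N^{-2}$. Combining this with (5), (6), and Lemma 9, we obtain constants $C_1,C_2>0$, depending only on $k$, such that

$$N^2\big(E_D(N+1)-E_D(N)\big)\ge\frac w{C_1}-C_2(w^2+\sigma^2)-o(1)$$

along the clear values of $N$.

First choose $w$ so small that $C_2w^2\le w/(4C_1)$. Then choose $j_0$ so large that $C_2\sigma^2\le w/(4C_1)$ and the requirement of Sect. 5.1 holds. The inequality of the theorem follows for all large clear $N$, with $\gamma=w/(4C_1)$.

Next we count the exceptions. If a large $N\le M$ fails to be clear because of the index $j$, then $b_j^2$ is within a factor two of $\kappa N$. Hence $4^j=O(M)$ and $|N-b_j^2/\kappa|=O(2^j\sqrt j)$. Summing over these $j$ gives $O(\sqrt{M\log M})$ exceptions.

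Finally, carry out the construction for $\lambda=1$ and for $\lambda=\sqrt2$, and call the resulting constants in (5) $\kappa_1$ and $\kappa_2$. Suppose infinitely many $N$ were clear for neither distribution. Along them, there would be indices $j,j'$ with $4^j/(\kappa_1N)\to1$ and $2\cdot4^{j'}/(\kappa_2N)\to1$. Then $\kappa_2/\kappa_1$ would be a limit of odd powers of two. This is impossible, since (5) places that ratio strictly between $\frac12$ and $2$. □

## 6 Discussion and conclusion

Together with the monotonicity of 1-means (Loog et al., 2023), Corollary 1 shows that $k$-means is weakly monotonic if and only if $k=1$. Discreteness plays no essential role. Nor must the distribution be tailored to the sample size: on one fixed, well-separated problem, an extra training point almost always raises the expected risk. The curve still converges, because it falls during the short windows in which an outlier component stops claiming a center.

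Several questions remain open. We have not decided whether 2-means can get worse from two to three samples, the only case missing from Corollary 1. The dimension in Theorem 1 depends on the prescribed curve, and the scale $\beta$ may be very small compared with the risk itself. We do not know which shapes occur in a fixed dimension. The distribution in Theorem 2 has an infinite fourth moment, and we do not know whether a bounded distribution can have ascents of density one. We also do not claim that $O(\sqrt{M\log M})$ exceptions is the fewest possible. Lastly, our results concern global minimizers, and the learning curves of Lloyd's algorithm and $k$-means++ need a separate analysis.
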